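\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{parskip}

\newtheorem*{thmA}{Theorem 1}
\newtheorem*{thmAp}{Theorem 1$'$}
\newtheorem*{thmB}{Theorem 2}
\newtheorem*{thmBp}{Theorem 2$'$}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}

\begin{document}

\title{Robust Sequential Search: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider discounted search with free recall, where alternatives are nonnegative i.i.d.\ draws from an unknown distribution with a finite mean. Schlag and Zapechelnyuk showed that a constant stopping probability secures $1/4$ of the optimal payoff after every history, and that no rule secures more when alternatives are unbounded. We give a short, self-contained proof based on a single inequality. The same inequality yields their theorems for binary and for bounded environments. It also lets us prove their numerical finding that, with bounded alternatives, the best guarantee is the same for binary and for general environments once the outside option is at least $1/89$ of the upper bound.

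\medskip
\noindent\emph{JEL Classification:} D83, D81, C44
\end{abstract}

\maketitle

\section{Introduction}

Imagine that you are selling a house. One offer arrives each week, old offers remain open, and you have no idea how offers are distributed. Each week you toss the same biased coin to decide whether to sell. Schlag and Zapechelnyuk (2020), henceforth SZ, proved that with the right bias you can expect, at every point in time, at least a quarter of the discounted payoff of a seller who knows the distribution. If offers are unbounded, no other way of searching has a better guarantee. This is their main result, Theorem 2.\footnote{We keep the theorem numbers of SZ. All references to their statements and proofs are to the arXiv version of August 2020.}

The rule is simple, but its known analysis is long. There are two difficulties. The guarantee must hold for every distribution, and the upper bound must hold for every rule, however it uses the past.

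Our first contribution is to resolve each difficulty by a short argument. We write down one inequality, which we call the \emph{test}. It relates the searcher's behavior at two values of the best offer received. Averaging the test over the offers above the reservation value shows that it is sufficient for a guarantee (Proposition \ref{P:suff}). Inserting a high offer at a random time shows that it is necessary, even for rules that depend on the entire history (Proposition \ref{P:nec}). The guarantee of $1/4$ then reduces to $\frac12\cdot\frac14\ge\frac12\cdot\frac14$, and its optimality reduces to $m(1-m)\le\frac14$. The whole proof consists of Section \ref{s:first}, Appendices A.1 and A.2, and Section \ref{s:main}.

Our second contribution is to obtain the three companion theorems of SZ, on binary and on bounded environments, from the same test. In the bounded case SZ report two thresholds for the outside option, $1/6$ and $1/89$ of the upper bound. They give the first without a written calculation and find the second numerically. We prove that both suffice.

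\subsection*{The Earlier Approach}
The only earlier proof we know is that of SZ, which proceeds by successive reductions. They first show that constant stopping probabilities suffice in binary environments, by solving constrained finite-horizon problems over sequences (their Proposition 4). They then modify an arbitrary rule three times, making it stationary, then monotone, then monotone in its payoff ratio (their Proposition 5). Finally, they reduce general distributions to binary ones by convexification in the manner of Kamenica and Gentzkow (2011), followed by a case analysis (their Proposition 6). We use none of these steps.

We do owe much to SZ. The model, the four theorems, and the decision rules are theirs. So are the insight that binary environments are the critical ones, the explanation of $1/4$ as a product $m(1-m)$, and the argument that disposes of priors. The supremum over histories in Section \ref{s:nec} adapts a quantity from their Appendix B.1. What is new is the test as a common necessary and sufficient condition, its two direct proofs, and the verification of the thresholds.

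\subsection*{Other Related Literature}
The reservation value is that of Weitzman (1979). Splitting a distribution at a threshold, and proving tightness with a rare large prize, are familiar from prophet inequalities; see Samuel-Cahn (1984) and Hill and Kertz (1992). Stopping without knowledge of the distribution is also studied by Correa et al.\ (2019), with a finite horizon and no recall, and by Auster and Che (2025), with finitely many boxes and ex-post regret. We do not rely on any result from these papers.

\section{Model}

\subsection{Setting}
Fix a discount factor $\delta\in(0,1)$, an outside option $x_0>0$, and a Borel set $X\subset\mathbb R_+$ that contains $0$. An \emph{environment} is a distribution on $X$ with a finite mean. The set of all environments is $\cF_X$, and $D_z$ denotes the point mass at $z$.

Alternatives $x_1,x_2,\dots$ are drawn independently from an environment $F$. The \emph{best-so-far alternative} of a history $h=(x_0,\dots,x_t)$ is $y_t=\max\{x_0,\dots,x_t\}$. It belongs to
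\[
Y=\{x_0\}\cup\{x\in X:x>x_0\}.
\]
A \emph{decision rule} $p$ measurably assigns to each history $h$ a stopping probability $p(h)$. If the searcher stops after $\tau$ further draws, her payoff as seen from $h$ is $\delta^\tau y_{t+\tau}$. It is zero if she never stops. We write $U_p(F,h)$ for the expected payoff.

\subsection{Performance Criterion}
Let $\cF\subset\cF_X$. A \emph{prior} $\mu$ is a distribution on $\cF$ with a finite support; a single environment is a special case. A prior is \emph{consistent} with $h$ if it gives $h$ positive probability. In that case let
\[
U_p(\mu,h)=\sum\nolimits_F\mu(F|h)U_p(F,h)\quad\text{and}\quad V(\mu,h)=\sup\nolimits_pU_p(\mu,h).
\]
The \emph{performance ratio} of $p$ is
\[
R_p(x_0,\cF)=\inf_{(\mu,h)\text{ consistent}}\frac{U_p(\mu,h)}{V(\mu,h)}.
\]
A rule is \emph{dynamically robust} if its performance ratio equals $R^*(x_0,\cF)=\sup_pR_p(x_0,\cF)$.

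\subsection{First Observations}\label{s:first}
We need three elementary facts.

\subsubsection{Priors}
To prove $R_p(x_0,\cF)\ge r$, it is enough to prove $U_p(F,h)\ge rV(F,h)$ for each $F\in\cF$ and each $h$ consistent with $F$. Indeed, we then have
\[
U_p(\mu,h)\ge r\sum\nolimits_F\mu(F|h)V(F,h)\ge rV(\mu,h),
\]
since an average of suprema is at least the supremum of the averages.

\subsubsection{Optimal Payoffs}
The map $c\mapsto\delta\,\E\max\{c,x\}$, where $x\sim F$, is a $\delta$-contraction of $\mathbb R_+$. Its fixed point $c$ is the \emph{reservation value} of $F$. For $m\ge c$ we have $\delta\,\E\max\{m,x\}\le c+\delta(m-c)\le m$. Thus $\delta^t\max\{y_t,c\}$ is a nonnegative supermartingale, and
\begin{equation}\label{e:V}
y_t\le V(F,h)\le\max\{y_t,c\}.
\end{equation}

\subsubsection{Stationary Rules}
A rule is \emph{stationary} if its stopping probability is a function $p(y)$ of the best-so-far alternative. If nothing better than $y$ ever arrives, such a rule earns $a(y)y$, where
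\begin{equation}\label{e:a}
a(y)=\sum_{n\ge0}p(y)\big(\delta(1-p(y))\big)^n=\frac{p(y)}{p(y)+(1-\delta)(1-p(y))}.
\end{equation}
We call $a(y)$ the \emph{retained share}. The map $p\mapsto a$ is an increasing bijection of $[0,1]$ with inverse $p=(1-\delta)a/(1-\delta a)$, so we can describe a stationary rule by its retained share. If $a$ is nondecreasing, then in every environment
\begin{equation}\label{e:floor}
U_p(F,y)\ge a(y)y,
\end{equation}
because better alternatives only make the rule stop sooner and collect more.

\section{A Test for Decision Rules}

Suppose that the searcher holds $y$, and that in each round $z>y$ arrives with probability $\sigma$, while otherwise $0$ arrives. Waiting for $z$ is worth $\gamma z$, where
\begin{equation}\label{e:gamma}
\beta=\delta(1-\sigma)\quad\text{and}\quad\gamma=\sum_{n\ge1}\delta\sigma\beta^{n-1}=\frac{\delta\sigma}{1-\beta}=1-\frac{1-\delta}{1-\beta}.
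\end{equation}
As $\sigma$ increases from $0$ to $1$, $\gamma$ increases continuously from $0$ to $\delta$. A stationary rule with retained shares $a$ at $y$ and $a'$ at $z$ earns
\[
\frac{a(1-\gamma)y+(1-a)\gamma a'z}{a(1-\gamma)+(1-a)}.
\]
This is at least $r\gamma z$ exactly when
\begin{equation}\label{T}
(1-a)(a'-r)\ \ge\ a(1-\gamma)\Big(r-\frac{y}{\gamma z}\Big).\tag{T}
\end{equation}
This is our test. It comes from special rules and special environments, yet it governs the general problem.

\subsection{Sufficiency of the Test}
\begin{proposition}\label{P:suff}
Let $r\in(0,1]$, and let $p$ be a stationary rule with a nondecreasing retained share $a:Y\to[r,1]$. Suppose that the pair $(a(y),a(z))$ satisfies \eqref{T} for all $y<z$ in $Y$ and all $\gamma\in(0,\delta]$. Then $R_p(x_0,\cF_X)\ge r$.
\end{proposition}

The reason is that \eqref{T}, once multiplied by $z$, is affine in $z$ and $a'z$. So it can be averaged over all alternatives that an informed searcher would accept. The proof is in Appendix A.1.

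Write $[w]_+=\max\{w,0\}$. For $\xi>0$ we have $(1-\gamma)(r-\xi/\gamma)\le[\sqrt r-\sqrt\xi]_+^2$. This is clear if $\xi\ge r$, and otherwise it follows from $r\gamma+\xi/\gamma\ge2\sqrt{r\xi}$. Hence \eqref{T} holds for all $\gamma$ whenever
\begin{equation}\label{S}
(1-a)(a'-r)\ \ge\ a\big[\sqrt r-\sqrt{y/z}\big]_+^2.\tag{S}
\end{equation}

\subsection{Necessity of the Test}\label{s:nec}
Now let $p$ be an arbitrary rule. Say that an environment $F$ is \emph{capped at} $y\in Y$ if it has a finite support in $[0,y]$ and is consistent with some history whose best-so-far alternative is $y$. The counterpart of the retained share is
\[
A(F,y)=\sup\nolimits_h U_p(F,h)/y,
\]
where the supremum is over all such histories.

\begin{proposition}\label{P:nec}
Let $p$ be any rule with $R_p(x_0,\cF)\ge r$. Let $y<z$ be in $Y$, let $F$ be capped at $y$, and let $G=(1-\sigma)F+\sigma D_z$ with $\sigma\in(0,1)$. If $F,G\in\cF$, then $a=A(F,y)$ and $a'=A(G,z)$ lie in $[r,1]$ and satisfy \eqref{T}, with $\gamma$ given by \eqref{e:gamma}.
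\end{proposition}

Until $z$ arrives, a rule acts in the same way under $F$ and $G$. If it is patient enough for $G$ after every history, then it cannot retain much under $F$. The proof is in Appendix A.2.

\section{Binary Environments}

Let $\cB_X$ be the set of environments $(1-\sigma)D_0+\sigma D_z$ with $z\in X$ and $\sigma\in[0,1]$. In this section, \emph{rule $q$} stops with probability $q$ in each round until something better than $x_0$ arrives, and then stops at once.\footnote{In SZ the rule also stops at a positive draw $z\le x_0$. In such an environment the optimal payoff is $x_0$ and stopping sooner can only help, so our proof covers that version too.}

\begin{thmA}
Against $\cB_X$, rule $q=\frac{1-\delta}{2-\delta}$

(a) has the performance ratio $1/2$;

(b) is dynamically robust when $X$ is unbounded.
\end{thmA}

For the bounded case, define for $x\in[0,1]$
\[
\rho(x)=\frac12+\frac{x+\sqrt{x(x+8)}}{8}\quad\text{and}\quad q^*(x)=\frac{2(1-\delta)}{4-2\delta+x-\sqrt{x(x+8)}}.
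\]
Thus $\rho$ is the increasing bijection from $[0,1]$ to $[1/2,1]$ that solves
\begin{equation}\label{e:rho}
(2\rho-1)^2=\rho x.
\end{equation}
The stopping probabilities $\frac{1-\delta}{2-\delta}$ and $q^*(x)$ have the retained shares $1/2$ and $\rho(x)$.

\begin{thmAp}
Suppose that $x_0\le\bar x=\sup X<\infty$. Against $\cB_X$, rule $q=q^*(x_0/\bar x)$

(a) has the performance ratio $\rho(x_0/\bar x)>1/2$;

(b) is dynamically robust when $x_0/\bar x\le\delta^2/(2-\delta)$.
\end{thmAp}

Payoff ratios do not depend on the unit of value. So, in all proofs for bounded $X$, we set $\bar x=1$.

\subsection{Proof of Theorems 1 and 1$'$}
\emph{Part (a).} Let $r=1/2$ or $r=\rho(x_0)$, respectively. For each $z\in X$, apply Proposition \ref{P:suff} to the set of alternatives $\{0,z\}$. If $z\le x_0$, there is no pair to test. If $z>x_0$, then $a(x_0)=r$ and $a(z)=1$, so \eqref{S} reads
\[
(1-r)^2\ge\big[r-\sqrt{rx_0/z}\big]_+^2.
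\]
This is clear for $r=1/2$. For $r=\rho(x_0)$ it follows from $\sqrt{rx_0/z}\ge\sqrt{rx_0}=2r-1$. So the payoff ratio is at least $r$ in each binary environment, and hence under each prior. It equals $r$ under $D_0$.

\emph{Part (b).} Let any rule have the performance ratio $r$ against $\cB_X$. Apply Proposition \ref{P:nec} with $F=D_0$ and $y=x_0$. Since $a,a'\in[r,1]$, we obtain
\begin{equation}\label{e:bin}
(1-r)^2\ge r(1-\gamma)\Big(r-\frac{x_0}{\gamma z}\Big)
\end{equation}
for all $z\in X$ with $z>x_0$ and all $\gamma\in(0,\delta)$. If $X$ is unbounded, letting $z\to\infty$ and then $\gamma\to0$ gives $r\le1/2$.

If $x_0<\bar x=1$, then \eqref{e:bin} extends by continuity to $z=1$ and $\gamma\in(0,\delta]$. Let $x_0\le\delta^2/(2-\delta)$, so that $\rho=\rho(x_0)\le1/(2-\delta)$. We may then take $\gamma=(2\rho-1)/\rho$, and by \eqref{e:rho} we get
\[
(1-r)^2\ge\frac r\rho(1-\rho)(r-2\rho+1).
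\]
If $r>\rho$, the left side is below $(1-\rho)^2$ and the right side is above it. Hence $r\le\rho$. \qed

\section{General Environments}

We now turn to the main theorem and its counterpart for bounded alternatives.

\begin{thmB}
Against $\cF_X$, the rule that stops with probability $\frac{1-\delta}{2-\delta}$ after every history

(a) has a performance ratio of at least $1/4$;

(b) is dynamically robust when $X$ is unbounded.
\end{thmB}

\begin{thmBp}
Suppose that $x_0\le\bar x=\sup X<\infty$. There is a constant $L\in(0,1)$ such that $R^*(x_0,\cF_X)\ge\rho(x_0/\bar x)>1/2$ whenever $x_0/\bar x\ge L$. If $x_0/\bar x\ge1/6$, then, against $\cF_X$, the stationary rule $p^*(y)=q^*(y/\bar x)$

(a) has the performance ratio $\rho(x_0/\bar x)$;

(b) is dynamically robust when also $x_0/\bar x\le\delta^2/(2-\delta)$.
\end{thmBp}

By part (a), one can take $L=1/6$. In Appendix B we show that one can take $L=1/89$.

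\subsection{Proof of Theorem 2}\label{s:main}
\emph{Part (a).} The retained share is $1/2$ everywhere. With $r=1/4$, the left side of \eqref{T} is $\frac12\cdot\frac14$ and the right side is at most $\frac12\cdot\frac14$. So Proposition \ref{P:suff} applies.

\emph{Part (b).} Let any rule have the performance ratio $r$ against $\cF_X$. For $y\in Y$, let $A(y)$ be the supremum of $A(F,y)$ over all $F$ capped at $y$. Inequality \eqref{T} is preserved when $a'$ is raised, and both sides are continuous in $a$. So Proposition \ref{P:nec} gives
\begin{equation}\label{e:A}
(1-A(y))(A(z)-r)\ge A(y)(1-\gamma)\Big(r-\frac y{\gamma z}\Big)
\end{equation}
for all $y<z$ in $Y$ and all $\gamma\in(0,\delta)$.

Choose $z_n\to\infty$ in $Y$ such that $A(z_n)$ converges, say to $m$. Put $z=z_n$ and $\gamma=z_n^{-1/2}$ in \eqref{e:A} and let $n\to\infty$. This yields $(1-A(y))(m-r)\ge A(y)r$, that is,
\[
r\le(1-A(y))\,m\quad\text{for every }y\in Y.
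\]
Now put $y=z_n$ and let $n\to\infty$ again. We obtain $r\le(1-m)m\le1/4$. \qed

\begin{remark}
The reduction to stationary monotone rules, a premise in the proof of SZ, is a by-product of ours. Inequality \eqref{e:A} holds for every $X$ and extends to $\gamma=\delta$. It remains true if $A$ is replaced by $\bar A(y)=\sup\{A(y'):y'\in Y,\ y'\le y\}$, because $r-y/(\gamma z)$ decreases in $y$. By Proposition \ref{P:suff}, the stationary rule with the retained share $\bar A$ has a performance ratio of at least $r$.
\end{remark}

\subsection{Proof of Theorem 2$'$}
We use one property of the function $\rho$. Its proof is in Appendix A.3.

\begin{lemma}\label{L:rho}
If $1/6\le y<z\le1$, then $a=\rho(y)$ and $a'=\rho(z)$ satisfy \eqref{S} with $r=\rho(y)$.
\end{lemma}

The retained share of $p^*$ is $\rho(y)$, which is increasing. Inequality \eqref{S} is preserved when $r$ is lowered from $\rho(y)$ to $\rho(x_0)$. So Lemma \ref{L:rho} and Proposition \ref{P:suff} give $R_{p^*}(x_0,\cF_X)\ge\rho(x_0)$. The payoff ratio equals $\rho(x_0)$ under $D_0$. This proves (a), and the first claim with $L=1/6$. Part (b) follows from Theorem 1$'$, because $\cB_X\subset\cF_X$ implies $R^*(x_0,\cF_X)\le R^*(x_0,\cB_X)$. \qed

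\section{Conclusion}

Whether a performance ratio can be guaranteed in discounted i.i.d.\ search with recall comes down to whether some function of one variable passes the test \eqref{T}. Arbitrary distributions are handled by a conditional expectation, and arbitrary histories by a supremum. We have not treated the additive search costs or the linear approximations that SZ consider as extensions. Nor do we offer a closed form for $R^*(x_0,\cF_X)$ when $X$ is bounded and $x_0/\bar x$ is below both $1/89$ and $\delta^2/(2-\delta)$.

\section*{Appendix A. Proofs}

\subsection*{A.1. Proof of Proposition \ref{P:suff}}
Fix $F\in\cF_X$ with the reservation value $c$, and write $U(y)=U_p(F,y)$. By \eqref{e:floor}, $U(y)\ge ry$. In view of \eqref{e:V}, it remains to show that $U(y)\ge rc$ for all $y\in Y$ with $y\le c$. So assume $c\ge x_0$.

Let $\sigma$ be the probability that $x>c$. It is positive, as otherwise $c=\delta c$. Define $\beta$ and $\gamma$ by \eqref{e:gamma}, and let $K=\gamma\,\E[a(x)x\mid x>c]$. The equation that defines $c$ reads $c=\beta c+\delta\sigma\,\E[x\mid x>c]$, so
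\[
c=\gamma\,\E[x\mid x>c].
\]
Fix $y\le c$ in $Y$. Take \eqref{T} with $z=x$, multiply it by $\gamma x$, and average conditionally on $x>c$:
\[
(1-a(y))(K-rc)\ge a(y)(1-\gamma)(rc-y).
\]
Write $p=p(y)$. By \eqref{e:a} and \eqref{e:gamma}, this says $(1-p)(1-\beta)(K-rc)\ge p(rc-y)$, or
\begin{equation}\label{e:step}
py+(1-p)\big((1-\beta)K+\beta rc\big)\ge rc.
\end{equation}

Let $\Delta\le rc$ be the supremum of the shortfall $[rc-U(y)]_+$ over $y\le c$ in $Y$. After a draw $x>c$, the rule earns at least $a(x)x$ by \eqref{e:floor}. After any other draw, it earns at least $rc-\Delta$. Using $\delta\sigma=(1-\beta)\gamma$ and then \eqref{e:step},
\[
U(y)\ge py+(1-p)\big((1-\beta)K+\beta(rc-\Delta)\big)\ge rc-\delta\Delta.
\]
Hence $\Delta\le\delta\Delta$, so $\Delta=0$. \qed

\subsection*{A.2. Proof of Proposition \ref{P:nec}}
Note that $G$ is capped at $z$. The optimal payoff is $y$ at the histories that define $a$, and $z$ at those that define $a'$. So $a,a'\in[r,1]$. Let $\eta=y/(\gamma z)$. If $\eta\ge r$, then \eqref{T} is trivial, so assume $\eta<r$.

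Fix a history $h$ that is consistent with $F$ and has the best-so-far alternative $y$. It is also consistent with $G$. Run the rule from $h$ on draws from $F$, and let $\tau\le\infty$ be the number of draws it takes. Independently, mark each draw with probability $\sigma$, and let $T\ge1$ be the index of the first marked draw. Replacing the marked draws by $z$ produces draws from $G$, and the two searches agree until draw $T$ arrives. With $b=\E[\beta^\tau]$, independence gives
\[
\E\big[\delta^\tau\mathbf 1_{\{\tau<T\}}\big]=b\quad\text{and}\quad
\E\big[\delta^T\mathbf 1_{\{T\le\tau\}}\big]=\E\sum_{n=1}^{\tau}\delta\sigma\beta^{n-1}=(1-b)\gamma.
\]
If $\tau<T$, both searches end with $y$. If $T\le\tau$, the continuation payoff after draw $T$ is at most $ay$ under $F$ and at most $a'z$ under $G$, by the definition of $A$. Therefore
\begin{align}
U_p(F,h)/y&\le b+(1-b)\gamma a,\label{e:F}\\
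r\gamma z\le U_p(G,h)&\le by+(1-b)\gamma a'z,\label{e:G}
\end{align}
where the lower bound holds because waiting for $z$ earns $\gamma z$ under $G$.

By \eqref{e:G}, $b\le B:=(a'-r)/(a'-\eta)$, a bound that does not depend on $h$. The right side of \eqref{e:F} increases in $b$, so taking the supremum over $h$ gives $a\le B+(1-B)\gamma a$. Equivalently,
\[
(1-a)B\ge a(1-\gamma)(1-B).
\]
Multiplying by $a'-\eta>0$ yields \eqref{T}. \qed

\subsection*{A.3. Proof of Lemma \ref{L:rho}}
Let $r=\rho(y)\in[2/3,1)$, $w=\rho(z)$, $u=2r-1\ge1/3$, and $v=2w-1$. By \eqref{e:rho}, $\sqrt{ry}=u$ and $\sqrt z=v/\sqrt w$. Define $\theta\in(0,1]$ by $w-r=(1-r)\theta^2$. Then \eqref{S} reads $(1-r)^2\theta^2\ge[r-u/\sqrt z]_+^2$. Since $r-u=1-r$, it suffices to show that
\begin{equation}\label{e:goal}
\frac u{\sqrt z}-u=\frac uv\big(\sqrt w-v\big)\ge(1-r)(1-\theta).
\end{equation}
As $u\ge1/3$ and $\theta\le1$,
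\[
v=u+(1-u)\theta^2\le u(1+2\theta^2)\le u(1+\theta)(1+\theta/2).
\]
As $\theta^2\le w\le1$,
\[
\sqrt w-v=(1-w)\Big(1+\frac{\sqrt w}{1+\sqrt w}\Big)\ge(1-r)(1-\theta^2)(1+\theta/2).
\]
These two bounds give \eqref{e:goal}. \qed

\section*{Appendix B. Extension to Other Outside Options}

Alongside Theorem 2$'$, SZ report from a numerical computation that general environments are no harder than binary ones when $x_0/\bar x\ge1/89$. We now derive this from the test. The four theorems above do not depend on this appendix. Following SZ, we use the largest stopping probability that meets the target ratio against lotteries over $0$ and $\bar x$.

\begin{proposition}
Suppose that $x_0\le\bar x=\sup X<\infty$.

(a) If $x_0/\bar x\ge1/89$, then $R^*(x_0,\cF_X)\ge\rho(x_0/\bar x)$.

(b) If $x_0/\bar x\ge\min\{1/89,\ \delta^2/(2-\delta)\}$, then $R^*(x_0,\cF_X)=R^*(x_0,\cB_X)$.
\end{proposition}

\begin{proof}
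\emph{Part (a).} By Theorem 2$'$ we may assume $x_0<1$. Let $r=\rho(x_0)$, $s=\sqrt r$, and $u=2r-1=\sqrt{rx_0}$. We work with \eqref{S}, and define
\[
a(y)=\frac{1-r}{1-r+[s-\sqrt y]_+^2}.
\]
This function is nondecreasing, and $a(x_0)=r$ because $s-\sqrt{x_0}=(1-r)/s$. So \eqref{S} is trivial if $y\ge rz$. For $y<rz$ it reads
\[
a(z)-r\ge(1-r)\bigg(\frac{s-\sqrt{y/z}}{s-\sqrt y}\bigg)^2.
\]
The fraction lies in $(0,1]$ and is nonincreasing in $y$. Hence the inequality holds if $z\ge r$, where $a(z)=1$, and otherwise it suffices to take $y=x_0$. With $\zeta=\sqrt z$, we must show that
\begin{equation}\label{e:89}
(1-r)(a(z)-r)-(r-u/\zeta)^2\ge0\quad\text{for }u/r<\zeta<s.
\end{equation}
Here $a(z)=(1-r)/d$ with $d=1-2s\zeta+\zeta^2>0$. Multiplying the left side of \eqref{e:89} by $d$ and expanding gives
\[
(1-r)^2-d\Big(r-\frac{2ru}\zeta+\frac{u^2}{\zeta^2}\Big)=\kappa^2-g(\zeta)^2,
\]
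where
\[
\kappa=(1-r)\sqrt{\frac{2us}{1+s}}\quad\text{and}\quad g(\zeta)=r+us-s\zeta-\frac u\zeta.
\]
So we need $|g|\le\kappa$. The function $g$ is concave and equals $-u(1-r)/s$ at both ends of the interval. The inequality $u(1-r)/s\le\kappa$ reduces to $2s^2\le1+s$, which is true. Thus $g\ge-\kappa$.

Next, let $w=\sqrt{us}$. As $s\zeta+u/\zeta\ge2w$, we have $g\le(1-w)^2-(1-r)$. Thus $g\le\kappa$ provided that
\begin{equation}\label{e:last}
\frac{(1-w)^2}{1-r}\le1+\sqrt{\frac{2us}{1+s}}.
\end{equation}
View both sides as functions of $r\in(1/2,1)$. The right side is increasing. The left side is nonincreasing, because $u\le w\le s$ gives $1-w\le2(1-r)$ and $dw/dr\ge s/w\ge1$. Since $89\cdot0.0778^2<0.5389$, we have $r>0.5389$ by \eqref{e:rho}. So it suffices to check \eqref{e:last} at $r=0.5389$. There $u=0.0778$, $0.734<s<0.7341$, and $w>0.2389$. The left side is below $1.2563$ and the right side is above $1.2566$. Proposition \ref{P:suff} now gives (a).

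\emph{Part (b).} Recall that $R^*(x_0,\cF_X)\le R^*(x_0,\cB_X)$. If $1/89\le x_0\le\delta^2/(2-\delta)$, equality follows from (a) and Theorem 1$'$. If $x_0\ge\delta$, stopping at once has the performance ratio $1$. So let $\delta^2/(2-\delta)\le x_0<\delta$.

For $r>0$, inequality \eqref{e:bin} with $z=1$ and $\gamma=\delta$ says that
\[
x_0\ge\psi(r):=\delta r-\frac{\delta(1-r)^2}{(1-\delta)r}.
\]
The function $\psi$ is strictly increasing on $(0,1]$, with $\psi(1/(2-\delta))=\delta^2/(2-\delta)$ and $\psi(1)=\delta$. Let $r\in[1/(2-\delta),1)$ solve $\psi(r)=x_0$. Then $R^*(x_0,\cB_X)\le r$. Moreover, $1-r\le(1-\delta)r$ implies $x_0\ge\delta^2r$. Define
\[
a(y)=\frac{1-r}{1-r+(1-\delta)[r-y/\delta]_+}.
\]
This function is nondecreasing with $a(x_0)=r$, so \eqref{T} is trivial unless $y<r\gamma z$. In that case $z>x_0/(r\delta)\ge\delta$, so $a(z)=1$. The expression $(1-\gamma)(r-y/\gamma)$ has the derivative $y/\gamma^2-r\ge0$ for $\gamma\le\delta$. Together with $z\le1$, this gives
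\[
a(y)(1-\gamma)\Big(r-\frac y{\gamma z}\Big)\le a(y)(1-\delta)\Big[r-\frac y\delta\Big]_+=(1-a(y))(1-r),
\]
which is \eqref{T}. By Proposition \ref{P:suff}, $R^*(x_0,\cF_X)\ge r$.
\end{proof}

\section*{References}

Auster, S., and Y.-K. Che (2025): ``Pandora's Box Reopened: Robust Search and Choice Overload,'' arXiv:2512.21192.

Correa, J. R., P. D\"utting, F. Fischer, and K. Schewior (2019): ``Prophet Inequalities for I.I.D. Random Variables from an Unknown Distribution,'' in \emph{Proceedings of the ACM Conference on Economics and Computation}; arXiv:1811.06114.

Hill, T. P., and R. P. Kertz (1992): ``A Survey of Prophet Inequalities in Optimal Stopping Theory,'' \emph{Contemporary Mathematics}, 125, 191--207.

Kamenica, E., and M. Gentzkow (2011): ``Bayesian Persuasion,'' \emph{American Economic Review}, 101, 2590--2615.

Samuel-Cahn, E. (1984): ``Comparison of Threshold Stop Rules and Maximum for Independent Nonnegative Random Variables,'' \emph{Annals of Probability}, 12, 1213--1216.

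Schlag, K. H., and A. Zapechelnyuk (2020): ``Robust Sequential Search,'' arXiv:2008.00502. Published in \emph{Theoretical Economics}, 16 (2021), 1431--1470.

Weitzman, M. L. (1979): ``Optimal Search for the Best Alternative,'' \emph{Econometrica}, 47, 641--654.

\end{document}
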